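# SHARP LOWER BOUNDS FOR THE KERNEL ESTIMATOR OF THE EXPECTED CONDITIONAL DIFFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The squared dependence index of Yin and Yuan lies between zero and one, but its kernel estimator can be negative. We ask how negative it can be, given $n$ observations and a conditioning vector of dimension $q$. For the Gaussian kernel, we determine the largest possible shortfall of the estimator from one, up to an absolute factor, for all $n$ and $q$. We also find the leading constant when $n\to\infty$ and $(\log n)/q$ stays away from a critical value, $0.4772\ldots$. Over all sample sizes, the infimum of the estimator is exactly $1-(4/3)^{q/2}$, and every other continuous, bounded, even density that is positive at the origin gives a smaller infimum. Lastly, for a uniform scalar conditioning variable, we give conditions under which the estimator is negative with limiting probability $1/2$ under independence.

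*Key words and phrases:* Covering lemma, distance, Gaussian kernel, high dimension, independence.

## 1 Introduction

A measure of dependence is interpreted through its range. Yin and Yuan (2020) compared conditional and marginal characteristic functions, using a weight similar to that of Székely, Rizzo, and Bakirov (2007). For $\mathbf X\in\mathbb R^p$ and $\mathbf Y\in\mathbb R^q$, their index satisfies

$$R_c^2=1-\frac{\mathrm E|\mathbf X_{\mathbf Y}-\mathbf X'_{\mathbf Y}|}{\mathrm E|\mathbf X-\mathbf X'|}.\tag{1}$$

Here the two copies in the numerator are conditionally independent given $\mathbf Y$, and those in the denominator are independent. They showed that $R_c^2$ and its slicing estimator lie in $[0,1]$. They also estimated the numerator by Nadaraya–Watson smoothing, and used the resulting versions of $R_c$, with Gaussian and Epanechnikov kernels, as test statistics. However, the sign of this estimator of $R_c^2$ was left unexamined.

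Related measures and estimators have been studied by Ke and Yin (2020), Deb, Ghosal, and Sen (2020), Azadkia and Dette (2026), and Dette and Han (2026). Chatterjee (2021) noted that, without ties, the smallest value of his rank coefficient is $-1/2+O(1/n)$. We ask the corresponding question for the kernel estimator of (1). Here the answer depends on the kernel, the dimension, and the sample size.

Negative values arise because a smoother can give one observation more than its share of the total weight. Bounds on such weights underlie the consistency theory of Stone (1977). For kernel smoothers, they take the form of a covering lemma, whose constant comes from a covering argument and is not claimed to be sharp (Devroye and Krzyżak (1989); Györfi et al. (2002, Chapter 23)). The closest sharp result known to us is that of Aldaz (2021), who identified the best constant for the indicator of a ball as a strict kissing number. See also Alon and Yuster (1995).

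Our main result, Theorem 3.2, treats the Gaussian kernel with both $n$ and $q$ prescribed. It gives the order of the worst case for every pair $(n,q)$, and the leading constant on both sides of a transition at

$$\frac{\log n}{q}=\frac13+\frac12\log\frac43.$$

Below the transition, the worst case is asymptotically attained by random points on a sphere together with its center. In particular, the infimum of the estimator is asymptotic to $-\sqrt n/2$ when $n\to\infty$ and $q/(\log n)^2\to\infty$. When $n$ is unrestricted, we find the exact infimum and show that the Gaussian kernel is the best choice among the nonnegative kernels defined in Section 2.

Section 2 reduces the question to an energy problem. Section 3 treats the Gaussian kernel, and Section 3.1 the Epanechnikov kernel. Section 4 considers independent variables and gives a nonnegative modification of the estimator. Examples appear in Section 5, and closing remarks in Section 6. Proofs are collected in the Supplementary Material, which follows Section 6.

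## 2 The range of the kernel estimator

Throughout, a *kernel* is a nonnegative, even, bounded, integrable Borel function $K$ on $\mathbb R^q$ that is continuous and positive at the origin. Constant factors cancel, so we take $K(0)=1$. Given $(\mathbf X_i,\mathbf Y_i)$, for $i=1,\dots,n$ with $n\ge2$, let

$$D_l=\sum_{j=1}^nK\Big(\frac{\mathbf Y_l-\mathbf Y_j}h\Big),\qquad W_{li}=\frac1{D_l}K\Big(\frac{\mathbf Y_l-\mathbf Y_i}h\Big),\qquad c_i=\sum_{l=1}^nW_{li}.$$

Thus, $c_i$ is the total weight received by observation $i$. The kernel estimator of (1) is $\hat R^2=1-\hat m/G_n$, where

$$\hat m=\frac1n\sum_{l,i,j}W_{li}W_{lj}|\mathbf X_i-\mathbf X_j|,\qquad G_n=\frac1{n^2}\sum_{i,j}|\mathbf X_i-\mathbf X_j|.$$

We keep the notation $\hat R^2$ even when this number is negative.

**Definition 2.1** *Let $\Delta_n(K)$ be the supremum of $\hat m/G_n$ over all samples of size $n$ with $G_n>0$, and let $\Delta(K)=\sup_n\Delta_n(K)$.*

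The infimum of $\hat R^2$ is then $1-\Delta_n(K)$. It does not depend on $h$, because the $\mathbf Y_i$ can be rescaled. We take $h=1$, except in Theorem 4.1.

For a finite nonzero measure $\sigma$ on $\mathbb R^q$, define

$$\mathcal E(\sigma)=\iint K(y-z)\,\sigma(dy)\,\sigma(dz),\qquad Q(\sigma)=\frac{(\int\sqrt K\,d\sigma)^2}{\mathcal E(\sigma)}.$$

Continuity at the origin ensures that $K*\sigma>0$ on the support of $\sigma$. Hence, $\mathcal E(\sigma)>0$.

**Lemma 2.1** *For every sample with $G_n>0$,*

$$\hat m/G_n\le\max_ic_i\le\sup\{Q(\sigma):\sigma\text{ is supported on at most }n\text{ points}\}.$$

These inequalities lose nothing once the sample size is unrestricted.

**Theorem 2.1** *For every kernel and every $p$, with the value $+\infty$ allowed,*

$$\Delta(K)=\lim_{n\to\infty}\Delta_n(K)=\sup_\sigma Q(\sigma)=\sup_\mu\int\frac{K(y)}{K*\mu(y)}\,\mu(dy),\tag{2}$$

*where $\mu$ ranges over probability measures. The supremum over $\sigma$ may be restricted to finitely supported measures.*

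The last expression in (2) is the best constant in the covering lemma. The last equality is a weighted relative of identities of Motzkin and Straus (1965) and Leinster and Meckes (2016).

## 3 The Gaussian kernel and its properties

Write $K_{\rm gau}(y)=e^{-|y|^2/2}$. We first leave the sample size unrestricted.

**Theorem 3.1** *The following properties hold:*

1. $\Delta(K_{\rm gau})=(4/3)^{q/2}$.
2. *Every kernel satisfies $\Delta(K)\ge(4/3)^{q/2}$. The inequality is strict unless $K(y)=c\exp(-y^T\mathbf Ay)$ almost everywhere, for some $c>0$ and some positive-definite matrix $\mathbf A$.*

Hence, no kernel guarantees $\hat R^2\ge0$. Part 2 follows from the sharp Young inequality (Beckner (1975); Brascamp and Lieb (1976)). Arias-de-Reyna, Ball, and Villa (1998) used that inequality in a similar way to study distances between random points of a convex body.

We now prescribe $n$. The function

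$$\alpha(t)=\frac t{1+t}-\frac12\log(1-t^2),\qquad 0\le t\le\tfrac12,$$

increases from zero to $\alpha_*=\frac13+\frac12\log\frac43$. Define $t=t(n,q)\in(0,1/2]$ by

$$\alpha(t)=\min\{(\log n)/q,\ \alpha_*\}.$$

Set $\theta=2-2t$ and

$$B(n,q)=n^{1-1/\theta}(1-t^2)^{-q/(2\theta)}.\tag{3}$$

Note that $B(n,q)=(4/3)^{q/2}$ when $\log n\ge\alpha_*q$.

**Theorem 3.2** *Write $\Delta_n=\Delta_n(K_{\rm gau})$, where $q$ may depend on $n$.*

1. *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $q\ge1$,*
$$cB(n,q)\le\Delta_n\le B(n,q).$$
2. *If $n\to\infty$ and $\limsup(\log n)/q<\alpha_*$, then*
$$\Delta_n\sim\frac{(\theta-1)^{1-1/\theta}}{\theta}\,(1-t^4)^{1/(2\theta)}\,B(n,q).\tag{4}$$
3. *If $n\to\infty$ and $\liminf(\log n)/q>\alpha_*$, then $\Delta_n\sim(4/3)^{q/2}$.*

The factor multiplying $B(n,q)$ in (4) tends to $1/2$ as $t\to0$, and to $\sqrt{15}/4$ as $t\to1/2$. In part 3, the factor is one. Thus, the leading constant jumps at the transition.

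The upper bounds are proved for $Q$. By Lemma 2.1, the theorem therefore also describes the largest possible column sum of a Gaussian Nadaraya–Watson smoothing matrix. The proof uses positive-definite minorants, as in the linear programming method for energy problems (Cohn and Kumar (2007)). The optimality of random configurations has an analogue in Cohn and de Courcy-Ireland (2018), who studied Gaussian energy at a fixed point density.

**Corollary 3.1** *If $n\to\infty$ and $q/(\log n)^2\to\infty$, then the infimum of $\hat R^2$ for the Gaussian kernel is asymptotic to $-\sqrt n/2$.*

### 3.1 The Epanechnikov kernel

Let $K_{\rm epa}(y)=(1-|y|^2)_+$. Let $\kappa_q$ be the kissing number, that is, the largest number of unit vectors in $\mathbb R^q$ whose mutual distances are at least one.

**Theorem 3.3** *The following properties hold:*

1. *If $q=1$, then $\Delta(K_{\rm epa})=3/2$.*
2. *For every $q$, $\ \kappa_q/(43q)\le\Delta(K_{\rm epa})\le43q\,\kappa_q$.*

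For scalar $Y$, the two estimators used by Yin and Yuan (2020) therefore have the sharp lower bounds

$$\hat R^2({\rm gau})\ge1-\frac2{\sqrt3}=-0.1547\ldots,\qquad \hat R^2({\rm epa})\ge-\frac12.$$

In high dimensions, finding the exponential growth rate of $\Delta(K_{\rm epa})$ is equivalent to finding that of the kissing number.

## 4 Negative values under independence

Negative values also occur in ordinary random samples. Let $g(x)=\mathrm E|x-\mathbf X|$.

**Theorem 4.1** *Suppose that the observations are independent and identically distributed (i.i.d.), $Y$ is uniform on $[0,1]$ and independent of $\mathbf X$, $\mathrm E|\mathbf X|^2<\infty$, and $\mathrm{var}\{g(\mathbf X)\}>0$. Let $K$ be a kernel of bounded variation. If $h\to0$ and $nh^3\to\infty$, then $P(\hat R^2<0)\to1/2$.*

For example, $h=n^{-1/4}$ satisfies these requirements, as well as the bandwidth condition $A_3$ of Yin and Yuan (2020) for a second-order kernel. The square root of $\hat R^2$ is then undefined in about half of all large samples.

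A permutation test remains valid if it uses the signed statistic $\hat R^2$. If an index in $[0,1]$ is wanted, one can replace $G_n$ with

$$\tilde G_n=\frac1{n^2}\sum_{i,j}c_ic_j|\mathbf X_i-\mathbf X_j|.$$

The proof of Lemma 2.1 shows that $0\le\hat m\le\tilde G_n$ for every sample.

## 5 Examples

If $\mathbf X_1\ne\mathbf X_2=\dots=\mathbf X_n$, direct substitution gives

$$\frac{\hat m}{G_n}=\frac n{n-1}\sum_{l=1}^nW_{l1}(1-W_{l1}).\tag{5}$$

Both examples use this choice of the $\mathbf X_i$.

**Example 5.1** Three observations suffice for a negative value. Let $(Y_1,Y_2,Y_3)=(0,-y,y)$, where $K(y)=3/4$, so that $W_{11}=2/5$. The Epanechnikov kernel gives $W_{21}=W_{31}=3/7$ and $\hat R^2=-116/1225$. The Gaussian kernel gives $W_{21}=W_{31}=192/529$ and $\hat R^2\approx-0.054$.

**Example 5.2** Suppose $q\ge n-1$. Let $\mathbf Y_1=0$, and let the other $\mathbf Y_l$ be orthogonal vectors of length $1/\sqrt2$. The Epanechnikov kernel gives $W_{l1}=1/3$ for $l\ge2$, and hence $\hat R^2\le1-2n/9$. In comparison, the Gaussian worst case is only of order $\sqrt n$.

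## 6 Conclusion

The kernel estimator does not inherit the range of the population index, and the loss depends strongly on the kernel. Gaussian kernels minimize it when $n$ is unrestricted.

When $q\to\infty$ and $(\log n)/q\to\alpha_*$, Theorem 3.2 gives the order of the worst case, but not its leading constant. Our results also do not cover higher-order kernels that take negative values.

## Supplementary Material

### S1 Proofs for Section 2

**Proof of Lemma 2.1.** The distance covariance weight $w$ satisfies $\int(1-\cos u^Tx)\,w(u)\,du=|x|$ (Székely, Rizzo, and Bakirov (2007, Lemma 1)). Hence, the functions $\phi_j(u)=\exp(\mathrm iu^T\mathbf X_j)-1$ in $L^2(w)$ satisfy $\|\phi_i-\phi_j\|^2=2|\mathbf X_i-\mathbf X_j|$. For any probability vector $(v_i)$, it follows that

$$\sum_{i,j}v_iv_j|\mathbf X_i-\mathbf X_j|=\min_\psi\sum_iv_i\|\phi_i-\psi\|^2,$$

with the minimum attained at $\psi=\sum_iv_i\phi_i$. Applying this to each row of $W$ gives, for every $\psi$,

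$$\hat m\le\frac1n\sum_ic_i\|\phi_i-\psi\|^2.$$

Taking $\psi=n^{-1}\sum_i\phi_i$ gives $\hat m\le(\max_ic_i)G_n$. Because $\sum_ic_i=n$, taking $\psi=n^{-1}\sum_ic_i\phi_i$ gives $\hat m\le\tilde G_n$.

Next, fix $i$ and translate the sample so that $\mathbf Y_i=0$. Let $\sigma=\sum_l\sigma_l\delta_{\mathbf Y_l}$, where $\sigma_l=\sqrt{K(\mathbf Y_l)}/D_l$. Then $\int\sqrt K\,d\sigma=c_i$, and

$$\mathcal E(\sigma)\le\sum_{l,j}K(\mathbf Y_l-\mathbf Y_j)\frac{\sigma_l^2+\sigma_j^2}2=\sum_lD_l\sigma_l^2=c_i.$$

Therefore, $Q(\sigma)\ge c_i$. ∎

**Proof of Theorem 2.1.** Let $I(\mu)$ denote the integral in (2). Lemma 2.1 bounds $\Delta(K)$ by the supremum of $Q$ over finitely supported measures. The functional $Q$ is unchanged when a measure is normalized, and $Q(\mu)\le I(\mu)$ by the Cauchy–Schwarz inequality. It remains to show that $I(\mu)\le\liminf\Delta_n(K)$.

Let $\mathbf Y_1=0$, and let $\mathbf Y_2,\mathbf Y_3,\dots$ be i.i.d. with law $\mu$. By (5),

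$$\Delta_n(K)\ge n\,\mathrm E\{W_{21}(1-W_{21})\}.$$

Given $\mathbf Y_2=y$ in the support of $\mu$, the strong law gives $nW_{21}\to K(y)/K*\mu(y)<\infty$. Fatou's lemma completes the proof. ∎

The same construction gives a finite-sample bound. Given $\mathbf Y_2=y$, we have $1-W_{21}\ge1/\{1+K(y)\}$, and the conditional mean of $D_2$ is $1+K(y)+(n-2)K*\mu(y)$. By Jensen's inequality,

$$\Delta_n(K)\ge\int\frac{nK(y)}{\{1+K(y)\}\{1+K(y)+nK*\mu(y)\}}\,\mu(dy).\tag{S1}$$

### S2 Two lemmas for the Gaussian kernel

In this section, $K=K_{\rm gau}$. Let $\xi$ be uniform on the unit sphere of $\mathbb R^q$, and let $U$ be its first coordinate. Put $b_k=k!\,(q/2)_k$, where $(\cdot)_k$ is the rising factorial. Then

$$\mathrm EU^{2k}=\frac{(2k)!}{4^kb_k}.$$

**Lemma S1** *Let $\sigma=\sum_{i=1}^n\sigma_i\delta_{y_i}$, with $\sigma_i\ge0$. Put $s_i=|y_i|^2/2$ and $M_k=\sum_i\sigma_ie^{-s_i}s_i^k$. For each integer $d\ge0$,*

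$$\mathcal E(\sigma)\ge\sum_{k=0}^d\frac{M_k^2}{b_k}+\sum_i\sigma_i^2\,\pi_d(s_i),\tag{S2}$$

*where $\pi_d(s)=P\{\mathrm{Poisson}(2s)>2d+1\}$. Moreover, for every $t\in[0,1/2]$, with $\theta=2-2t$,*

$$Q(\sigma)\le n^{1-1/\theta}(1-t^2)^{-q/(2\theta)}.\tag{S3}$$

**Proof.** With $v_i=\sigma_ie^{-s_i}$, we have $\mathcal E(\sigma)=\sum_{i,j}v_iv_j\exp(y_i^Ty_j)$. The Taylor remainder of the exponential after degree $2d+1$ is nonnegative on $\mathbb R$. Discard it for $i\ne j$, and keep it for $i=j$. This gives

$$\mathcal E(\sigma)\ge\sum_{r=0}^{2d+1}\frac1{r!}\Big\|\sum_iv_iy_i^{\otimes r}\Big\|^2+\sum_i\sigma_i^2\pi_d(s_i).$$

Drop the terms with odd $r$. For $r=2k$, apply the Cauchy–Schwarz inequality with the tensor $\mathrm E\xi^{\otimes2k}$, whose squared norm is $\mathrm EU^{2k}$. We obtain the classical Sidelnikov inequality

$$\Big\|\sum_iv_iy_i^{\otimes2k}\Big\|^2\ge\mathrm EU^{2k}\Big(\sum_iv_i|y_i|^{2k}\Big)^2=\frac{(2k)!\,M_k^2}{b_k}.$$

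This proves (S2). Letting $d\to\infty$ gives $\sum_kM_k^2/b_k\le\mathcal E(\sigma)$, and hence

$$\Big(\sum_i\sigma_ie^{-\theta s_i/2}\Big)^2=\Big(\sum_k\frac{t^kM_k}{k!}\Big)^2\le\mathcal E(\sigma)\sum_k\frac{(q/2)_k\,t^{2k}}{k!}=\mathcal E(\sigma)(1-t^2)^{-q/2}.$$

Also, $(\sum_i\sigma_i)^2\le n\sum_i\sigma_i^2\le n\mathcal E(\sigma)$. Now (S3) follows from Hölder's inequality,

$$\sum_i\sigma_ie^{-s_i/2}\le\Big(\sum_i\sigma_i\Big)^{1-1/\theta}\Big(\sum_i\sigma_ie^{-\theta s_i/2}\Big)^{1/\theta}.\qquad∎$$

Let $\mu_s$ be the uniform law on the sphere of radius $\sqrt{2s}$. On that sphere, $K=e^{-s}$, and $K*\mu_s$ equals

$$J(s)=e^{-2s}\,\mathrm Ee^{2sU}=e^{-2s}\sum_{k\ge0}\frac{s^{2k}}{b_k}.$$

Let $N_s$ be a random variable with $P(N_s=k)$ proportional to $s^{2k}/b_k$. Define $\tau(s)\in[0,1)$ by $\tau/(1-\tau^2)=2s/q$. The function $\tau$ is Lipschitz with constant $2/q$.

**Lemma S2**

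1. *For $s>0$, we have $s\tau(s)\le\mathrm EN_s\le s\tau(s)+1$ and $\mathrm{var}(N_s)\le\mathrm EN_s$.*
2. *As $q\to\infty$, uniformly for $t\in[0,1/2]$,*
$$e^{q\alpha(t)}J\Big(\frac{qt}{2(1-t^2)}\Big)\to(1-t^4)^{-1/2}.$$
*The left side is bounded by an absolute constant $C_0$, for all $q\ge1$ and $t\in[0,1/2]$.*

**Proof.** Write $N=N_s$, $\nu=\mathrm EN$, and $\varphi(k)=s^2/(k+q/2)$. The recursion $(k+1)P(N=k+1)=\varphi(k)P(N=k)$ gives

$$\nu=\mathrm E\varphi(N),\qquad\mathrm E\{N(N-1)\}=\mathrm E\{N\varphi(N)\},\qquad\mathrm E\{N(N-1)\}+q\nu/2=s^2.$$

Because $\varphi$ decreases, $\mathrm E\{N\varphi(N)\}\le\nu^2$. Hence, $\mathrm{var}(N)\le\nu$, and

$$\nu^2-\nu+q\nu/2\le s^2\le\nu^2+q\nu/2.$$

The positive root of $k^2+qk/2=s^2$ is $s\tau(s)$. The right inequality gives $s\tau(s)\le\nu$. If $\nu\ge1$, the left inequality gives $(\nu-1)^2+q(\nu-1)/2\le s^2$. Thus, $\nu-1\le s\tau(s)$ in all cases, which proves part 1.

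For part 2, let $q>3$. The density of $U$ is $a_q(1-u^2)^{(q-3)/2}$, where $a_q\sim\sqrt{q/(2\pi)}$. Put

$$\psi(u)=\frac{tu}{1-t^2}+\frac12\log(1-u^2).$$

Then $\psi'(t)=0$ and $\psi''(u)=-(1+u^2)/(1-u^2)^2\le-1$. The quantity in part 2 equals

$$a_q(1-t^2)^{-3/2}\int_{-1}^1e^{(q-3)\{\psi(u)-\psi(t)\}}\,e^{3t(u-t)/(1-t^2)}\,du.$$

Substitute $u=t+z/\sqrt{q-3}$. The integrand is bounded by a constant times $e^{-z^2/2}$. Along any convergent sequence of values of $t$, dominated convergence gives the limit $(1-t^2)^{-3/2}|\psi''(t)|^{-1/2}=(1-t^4)^{-1/2}$, evaluated at the limiting $t$. This proves uniform convergence. Boundedness follows because the quantity is continuous in $t$ for each fixed $q$. ∎

### S3 Proofs for Section 3

**Proof of Theorem 3.1.** Lemma 2.1 and (S3), with $t=1/2$, give $\Delta(K_{\rm gau})\le(4/3)^{q/2}$.

We use the following case of the sharp Young inequality (Lieb and Loss (2001, Theorem 4.2)). For nonnegative, nonzero $f\in L^{3/2}(\mathbb R^q)$,

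$$\iint f(y)f(y-z)f(z)\,dy\,dz\le(3/4)^{q/2}\Big(\int f^{3/2}\Big)^2,$$

and equality requires $f$ to be almost everywhere a multiple of a normal density.

For any kernel, take $f=K$ and $\sigma(dy)=K(y)\,dy$. The inequality then reads $Q(\sigma)\ge(4/3)^{q/2}$. By Theorem 2.1, the same bound holds for $\Delta(K)$. In the case of equality, evenness forces the normal density to be centered. ∎

**Proof of Theorem 3.2, part 1.** The upper bound follows from Lemma 2.1 and (S3). Write $B=B(n,q)$ and $s_0=qt/\{2(1-t^2)\}$. The definitions give

$$e^{q\alpha(t)}=e^{\theta s_0}(1-t^2)^{-q/2}\le n,\qquad B=e^{q\alpha(t)-s_0},\tag{S4}$$

with equality in the first relation when $t<1/2$. Apply (S1) to $\mu_{s_0}$, and use Lemma S2:

$$\Delta_n\ge\frac{ne^{-s_0}}{2\{2+C_0ne^{-q\alpha(t)}\}}\ge\frac B{2(2+C_0)}.\qquad∎$$

**Proof of Theorem 3.2, part 2.** Here $q\to\infty$, and $t$ eventually stays bounded away from $1/2$. Because $\alpha(t)\le2t$, we have $s_0\ge(\log n)/4\to\infty$.

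*Step 1: the radius.* Put $\rho=(1-t^4)^{-1/2}$. Lemma S2 gives $nJ(s_0)\sim\rho$. It also gives

$$(\log J)'(s)=-2+\frac{2\,\mathrm EN_s}s=-\theta+o(1),$$

uniformly for $s-s_0$ in a bounded set.

Define the bounded sequence $x_*$ by $\rho e^{-\theta x_*}=1/(\theta-1)$. Put $s_*=s_0+x_*$ and $a=e^{-s_*}$. Then

$$a\to0,\qquad nJ(s_*)\sim\frac1{\theta-1}.$$

By (S4), $na=Be^{-x_*}$. Hence, the right side of (4) equals $na(\theta-1)/\theta$.

*Step 2: the lower bound.* Applying (S1) to $\mu_{s_*}$ gives

$$\Delta_n\ge\frac{na}{(1+a)\{1+a+nJ(s_*)\}}\sim na\,\frac{\theta-1}\theta.$$

*Step 3: two auxiliary functions.* Let $d=\lfloor3s_*/4\rfloor$, and write $x=s-s_*$. For a function $f(s)=e^{-s}\sum_{k\le d}\beta_ks^k$, define $\|f\|^2=\sum_{k\le d}b_k\beta_k^2$.

Let $N=N_{s_*}$. By Lemma S2, $N/s_*-t\to0$ in probability, so $P(N\le d)\to1$. Define

$$f_1(s)=e^{-x}\,\mathrm E\{(s/s_*)^N\mid N\le d\}.$$

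Substituting its coefficients gives

$$\|f_1\|^2=\frac1{J(s_*)P(N\le d)}\sim n(\theta-1).$$

Furthermore, $(s/s_*)^N=\exp[(N/s_*)\{x+o(1)\}]$ uniformly for bounded $x$, and $N/s_*\le3/4$ on the conditioning event. Thus, $f_1(s)=e^{-\theta x/2}+o(1)$ uniformly for bounded $x$.

To control small values of $s$, define

$$f_2(s)=e^{(1-t)s_*-s}\sum_{k\le d}\frac{(ts)^k}{k!}=e^{-\theta x/2}P\{\mathrm{Poisson}(ts)\le d\}.$$

Markov's inequality gives $f_2(s)\ge e^{-\theta x/2}/3$ for $0\le s\le s_*$. By (S4),

$$\|f_2\|^2\le e^{\theta s_*}(1-t^2)^{-q/2}=ne^{\theta x_*}\le C^2n$$

for a constant $C$.

*Step 4: the upper bound.* Fix $\epsilon>0$. Choose $\Lambda>0$ such that $e^{-\Lambda/2}\le\epsilon$ and $\epsilon e^{(\theta-1)\Lambda/2}\ge3$ for all large $n$. Put $f=f_1/\theta+\epsilon f_2$ and $\eta=1-1/\theta+\epsilon$. We claim that, for all large $n$,

$$e^{-x/2}\le f(s)+\eta\,\mathbf 1(x\ge-\Lambda)\qquad\text{for all }s\ge0.\tag{S5}$$

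Both $f_1$ and $f_2$ are nonnegative. For $x<-\Lambda$, the term $\epsilon f_2$ alone suffices. For $x>\Lambda$, the term $\eta$ alone suffices. For $|x|\le\Lambda$, use the approximation to $f_1$ and the weighted arithmetic–geometric mean inequality

$$e^{-x/2}\le\frac1\theta e^{-\theta x/2}+1-\frac1\theta.$$

Now let $\sigma$ be any nonzero measure as in Lemma S1, and let $\beta_k$ be the coefficients of $f$. By (S5),

$$a^{-1/2}\int\sqrt K\,d\sigma\le\sum_{k\le d}\beta_kM_k+\eta\sum_{i:\,s_i\ge s_*-\Lambda}\sigma_i.$$

The function $\pi_d$ is increasing, and $\pi_d(s_*-\Lambda)\to1$ by Chebyshev's inequality. The Cauchy–Schwarz inequality and (S2) therefore give, uniformly in $\sigma$,

$$\frac{Q(\sigma)}{na}\le\frac{\|f\|^2}n+\frac{\eta^2}{\pi_d(s_*-\Lambda)}\le\Big(\frac{\sqrt{\theta-1}}\theta+C\epsilon\Big)^2+\Big(\frac{\theta-1}\theta+\epsilon\Big)^2+o(1).$$

At $\epsilon=0$, the two squares sum to $(\theta-1)/\theta$. Because $\epsilon$ is arbitrary, Lemma 2.1 gives an upper bound matching Step 2. ∎

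**Proof of Theorem 3.2, part 3.** Only the lower bound is needed. By passing to subsequences, we may assume that $q$ is constant or tends to infinity. The first case follows from Theorems 2.1 and 3.1.

Suppose $q\to\infty$, and let $\gamma=N(0,\mathbf I_q)$. Direct calculation gives

$$K*\gamma(y)=2^{-q/2}e^{-|y|^2/4},\qquad\frac{K(y)}{K*\gamma(y)}\,\gamma(dy)=(4/3)^{q/2}\,N(0,\tfrac23\mathbf I_q)(dy).$$

Choose $v\in(2/3,1)$ such that

$$\tfrac12\log(2v)+\tfrac12-\tfrac v4<\liminf(\log n)/q.$$

This is possible because the left side equals $\alpha_*$ at $v=2/3$.

Let $\mathcal B=\{|y|^2\le vq\}$. The Chernoff bound gives $\gamma(\mathcal B)\le(ve^{1-v})^{q/2}$. Hence, uniformly for $y\in\mathcal B$,

$$\frac{\gamma(\mathcal B)}{nK*\gamma(y)}\le\frac1n(2v)^{q/2}e^{q(1/2-v/4)}\to0.$$

Apply (S1) to $\mu=\gamma(\cdot\mid\mathcal B)$, using $K*\mu\le K*\gamma/\gamma(\mathcal B)$. This gives

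$$\Delta_n\ge\int_{\mathcal B}\frac{K\,d\gamma}{(1+K)\{2\gamma(\mathcal B)/n+K*\gamma\}}\ge\frac{1-o(1)}{1+e^{-q/4}}\,(4/3)^{q/2}\,P\big(\tfrac q2\le\tfrac23\chi_q^2\le vq\big).$$

The last probability tends to one. ∎

**Proof of Corollary 3.1.** Here $t\sim(\log n)/q$, so $qt^2\to0$. By (S4),

$$\log B(n,q)-\tfrac12\log n=\frac q2\Big\{\alpha(t)-\frac t{1-t^2}\Big\}=O(qt^2)\to0.$$

The factor in (4) tends to $1/2$. ∎

**Proof of Theorem 3.3, part 1.** The measure $\sigma_0=\delta_{-1/2}+\delta_{1/2}$ has $Q(\sigma_0)=3/2$. For the upper bound, we may restrict $\sigma$ to $[-1,1]$, because mass elsewhere contributes only to the energy.

Let $\omega\in(0.86,0.87)$ solve $\cos^2\omega=4/(3\pi)$, and put $\lambda_\pm=2\omega\pm\pi/2$. The function

$$L(u)=\cos(\pi u/2)\cos^2(\omega u)=\tfrac12\cos(\pi u/2)+\tfrac14\cos(\lambda_+u)+\tfrac14\cos(\lambda_-u)$$

is positive semidefinite. Moreover, $L\le K_{\rm epa}$ on $[-2,2]$. Indeed, $0\le\cos(\pi u/2)\le1-u^2$ for $|u|\le1$, and $L(u)\le0$ for $1\le|u|\le2$.

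Let

$$F(y)=L*\sigma_0(y)=\frac{\cos(\pi y/2)}{\sqrt2}+\frac12\sum_\pm\cos(\lambda_\pm/2)\cos(\lambda_\pm y).$$

We show that $H(z)=F(\sqrt z)-(2/\sqrt3)\sqrt{1-z}$ is nonnegative on $[0,1]$. The choice of $\omega$ gives $F(1/2)=1$ and $F'(1/2)=-2/3$. Hence, $H(1/4)=H'(1/4)=0$, and it suffices to prove that $H$ is convex.

Comparing power series gives

$$\frac{d^2}{dz^2}\cos(\lambda\sqrt z)=\frac{\lambda^4}8\int_0^1(1-r^2)\cos(\lambda r\sqrt z)\,dr\in\Big[\frac{\lambda^4}{12}-\frac{\lambda^6}{120},\ \frac{\lambda^4}{12}\Big]$$

for $0\le z\le1$. The term with frequency $\pi/2$ therefore contributes more than $0.27$ to $H''$. The term with frequency $\lambda_-\in(0,0.17)$ contributes a nonnegative amount. Because $-0.085<\cos(\lambda_+/2)<0$ and $\lambda_+^4<121$, the term with frequency $\lambda_+$ contributes more than $-0.43$. The square root contributes at least $1/(2\sqrt3)>0.28$. Thus, $H''>0$ on $(0,1)$.

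Finally, $\iint L(y-z)\,\sigma_0(dy)\,\sigma_0(dz)=2$. The Cauchy–Schwarz inequality for $L$ yields

$$\mathcal E(\sigma)\ge\iint L(y-z)\,\sigma(dy)\,\sigma(dz)\ge\frac12\Big(\int F\,d\sigma\Big)^2\ge\frac23\Big(\int\sqrt{K_{\rm epa}}\,d\sigma\Big)^2.\qquad∎$$

**Proof of Theorem 3.3, part 2.** Put $\delta=1/(4q)$ and $r=\sqrt{1-\delta}$. Because $\mathrm EU^2=1/q$ and $\mathrm EU^4\le3/q^2$, the Paley–Zygmund inequality and symmetry give $P(U\ge\sqrt\delta)\ge3/32$. If $|y|\le1$ and $y^T\xi\ge\sqrt\delta\,|y|$, then

$$|y-\sqrt\delta\,\xi|^2\le|y|^2-2\delta|y|+\delta\le r^2.$$

Averaging over $\xi$ shows that every finite subset of the unit ball has at least a fraction $3/32$ of its points in some ball of radius $r$.

Apply this fact to a maximal kissing configuration, and move the center of the smaller ball to the origin. The counting measure on the retained points has $Q\ge3\delta\kappa_q/32\ge\kappa_q/(43q)$.

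Conversely, let $\sigma$ be a finitely supported probability measure on the unit ball. Let $N$ be the largest size of a subset of its support whose mutual distances exceed $r$. The theorem of Motzkin and Straus (1965) implies that two independent draws from $\sigma$ are within distance $r$ with probability at least $1/N$. Hence, $\mathcal E(\sigma)\ge\delta/N$ and $Q(\sigma)\le N/\delta$.

Points in a ball of radius $r$ whose mutual distances exceed $r$ subtend angles greater than $\pi/3$ at its center. Therefore, $3N/32\le\kappa_q$, and $Q(\sigma)\le43q\kappa_q$. ∎

### S4 Proof of Theorem 4.1

*Step 1: the weights near the boundary.* Let $k=K/\int K$, with distribution function $F$, and put $k_h(u)=k(u/h)/h$. Define

$$p_h(y)=\int_0^1k_h(y-z)\,dz=F(y/h)-F\{(y-1)/h\}.$$

For small $h$, we have $p_h\ge1/3$ on $[0,1]$. Its total variation is at most two.

Integration by parts bounds $|n^{-1}\sum_jf(Y_j)-\int_0^1f|$ by the total variation of $f$ times the Kolmogorov distance, which is $O_P(n^{-1/2})$. Apply this first to $k_h(y-\cdot)$, and then to $k_h(\cdot-y)/p_h(\cdot)$. Both have variation $O(1/h)$ on $[0,1]$, uniformly in $y$. Because $nh^2\to\infty$, we obtain

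$$\bar W:=\max_{l,i}W_{li}=O_P\Big(\frac1{nh}\Big),\qquad\max_i|c_i-C_h(Y_i)|=o_P(1),$$

where

$$C_h(y)=\int_0^1\frac{k_h(z-y)}{p_h(z)}\,dz\le3.$$

Dominated convergence gives

$$C_h(0)\to\int_0^\infty\frac{k(u)}{F(u)}\,du=\log2.$$

Also, $|C_h(hv)-C_h(0)|\le3\|k(\cdot-v)-k\|_1$. Thus, for some $\epsilon>0$, with probability tending to one, every $i$ with $Y_i\le\epsilon h$ has $c_i\le0.8$. Consequently, with probability tending to one,

$$\max_ic_i\le4,\qquad V_n:=\sum_i(1-c_i)^2\ge\epsilon nh/50.\tag{S6}$$

*Step 2: the leading term.* Write

$$G_n-\hat m=\sum_{i\ne j}a_{ij}|\mathbf X_i-\mathbf X_j|,\qquad a_{ij}=\frac1{n^2}-\frac1n\sum_lW_{li}W_{lj}.$$

Including diagonal terms, we have $\sum_ja_{ij}=(1-c_i)/n$, $\sum_{i,j}a_{ij}=0$, and $\sum_{i,j}|a_{ij}|\le2$. Because $\bar W\ge1/n$, on the event (S6) we also have

$$|a_{ij}|\le4\bar W/n,\qquad\sum_i|a_{ii}|\le4\bar W,\qquad\sum_{i,j}a_{ij}^2\le8\bar W^2.$$

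Let $G=\mathrm Eg(\mathbf X)$ and $g_0=g-G$. Use the Hoeffding decomposition

$$|x-x'|=G+g_0(x)+g_0(x')+g_1(x,x'),$$

in which $g_1$ is square integrable and has mean zero in each argument. Then

$$G_n-\hat m=\frac2n\sum_i(1-c_i)g_0(\mathbf X_i)-\sum_ia_{ii}\{G+2g_0(\mathbf X_i)\}+\sum_{i\ne j}a_{ij}g_1(\mathbf X_i,\mathbf X_j).$$

Condition on the $Y_i$. The variables $g_1(\mathbf X_i,\mathbf X_j)$, for $i<j$, are uncorrelated. Hence, the last two sums are $O_P(\bar W)=O_P\{1/(nh)\}$.

By (S6), the first term has conditional standard deviation at least a constant times $\sqrt{h/n}$. This dominates $1/(nh)$, because $nh^3\to\infty$. On the event (S6), the coefficients $1-c_i$ are bounded and $V_n\to\infty$. The Lindeberg theorem therefore shows that the first term, once standardized, tends to $N(0,1)$. It follows that $P(G_n-\hat m<0)\to1/2$. ∎
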